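# Long-term Fairness Makes Adaptive Submodular Maximization Easier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active learning and sequential recommendation, items are selected one at a time, and each selection reveals information that guides the next. We study such selection under group quotas, for an adaptive monotone and adaptive submodular utility and a hard budget of $b$ items. A quota can be imposed in every run, or in the long term, that is, in expectation. Without adaptivity, both versions have approximation threshold $1-1/e$ for disjoint groups. We prove that adaptivity separates them. If quotas must hold in every run, no polynomial-time policy has a constant ratio above $97/160<0.607$ unless NP = RP, even for a partition matroid. For long-term quotas on arbitrary overlapping groups, we give a polynomial-time policy that meets all lower and upper quotas exactly and never exceeds the budget. Up to an arbitrarily small additive error, its ratio is the optimal $1-1/e$ when lower quotas are absent or involve only plentiful types of items. In general the ratio is at least $1/2$, and it tends to $1-1/e$ as the amount of choice left by the quotas grows.

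## 1 Introduction

Many selection tasks exhibit diminishing returns, and many of them also provide feedback. A learner sees each label before requesting another, and a platform sees a customer's reaction before making its next offer. Golovin and Krause [10] introduced adaptive submodularity to model such tasks. They proved that the greedy policy has ratio $1-1/e$ under a cardinality constraint and $1/2$ under a matroid constraint [11]. Without feedback, the continuous greedy algorithm raises the second ratio to $1-1/e$ [5]. To our knowledge, it has remained open whether this is also possible with feedback.

The question matters for fairness, because upper quotas on disjoint groups form a partition matroid. Tang, Yuan and Mensah-Boateng [19] proposed a different way to impose quotas. They keep the budget as a hard constraint, but bound only the *expected* number of items selected from each group. For non-adaptive selection they obtain ratio $1-1/e$. For disjoint groups, the same ratio is available when the quotas must hold in every run [6]. In that setting, long-term fairness enlarges the feasible region but does not improve the approximation ratio.

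We show that it does improve the ratio once selection is adaptive. Consider a platform that makes a sequence of offers to each customer and limits the number of offers per seller. If the limits apply to every customer, ratio $1-1/e$ is computationally out of reach. If they apply on average, ratio $1-1/e$ is attainable, even against the best policy that has the same freedom.

### 1.1 Our Contributions

- We prove that adaptive submodular maximization under a partition matroid has no polynomial-time $(97/160+\eta)$-approximation for any constant $\eta>0$, unless NP = RP (Theorem 2). Hence the guarantee of continuous greedy has no analogue for general adaptive submodular functions.
- We give a $(1-1/e)$-approximation for long-term quotas on overlapping groups, provided that each type of item subject to a lower quota has at least $2b$ members (Theorem 1(a)). This ratio is optimal. The condition always holds when there are only upper quotas, so the two results separate the two notions of fairness.
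- For arbitrary quotas we obtain ratio $1-1/e-O(\sqrt{\log D/D})$, where $D$ measures how much of the budget the quotas leave undetermined (Theorem 1(b)). Ratio $1/2$ holds on every instance (Theorem 1(c)).
- Our policies meet the quotas *exactly*, including equality constraints, although they access the prior only through samples and marginal utilities. No strict feasibility assumption is needed.

### 1.2 Additional Related Works

The algorithm of [19] and its generalization [18] combine the ellipsoid method with an algorithm of Sviridenko, Vondrák and Ward [16] for the sum of a submodular and a linear function. That algorithm evaluates many candidate solutions before committing to one. An adaptive policy cannot do this, since it learns a state only by selecting the item irrevocably. Tang and Yuan [17] treat an adaptive submodular function minus non-negative costs. Such costs correspond to upper quotas, whereas lower quotas lead to prices of both signs. For stochastic submodular maximization with *independent* states, Asadpour and Nazerzadeh [1] obtain ratio $1-1/e-\varepsilon$ under a matroid. Theorem 2 rules out an extension to all adaptive submodular functions.

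We use several known ideas. The time-dependent weights come from distorted greedy algorithms [9, 12], and drawing from the $b$ best items comes from random greedy [4]. Our price update is a form of the drift-plus-penalty method [15]. Hiding a real instance among simulated ones is familiar from Bayesian mechanism design and persuasion [7, 13]. The hardness proof uses XOR secret sharing for monotone formulas [2] to reduce efficient policies to myopic algorithms, in the spirit of [14]. Its coverage instance is inspired by the bad examples for random-order greedy in [3]. Those examples defeat one algorithm, whereas ours must defeat every myopic algorithm.

## 2 Preliminaries and Problem Statement

Let $V$ be a set of $n$ items, each with a state from a finite set. The vector of states $\Phi$, called the *realization*, is drawn from a prior that may be correlated. The utility of $S\subseteq V$ is $f(S,\Phi)\ge0$, with $f(\emptyset,\Phi)=0$. An *observation* $\psi$ lists the states of a set $\mathrm{dom}(\psi)$ and has positive probability. Define
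$$\Delta(i\mid\psi)=\mathbb E\big[f(\mathrm{dom}(\psi)\cup\{i\},\Phi)-f(\mathrm{dom}(\psi),\Phi)\ \big|\ \Phi\text{ extends }\psi\big].$$
We assume that $f$ is *adaptive monotone* and *adaptive submodular* [10]:
$$\Delta(i\mid\psi)\ge\Delta(i\mid\psi')\ge0\qquad\text{whenever }\psi'\text{ extends }\psi .$$
Write $\Delta(A\mid\psi)=\sum_{i\in A}\Delta(i\mid\psi)$ and $\sigma=\max_i\Delta(i\mid\emptyset)$. For a vector $y$, write $y(A)=\sum_{i\in A}y_i$.

A *policy* $\pi$ selects items one at a time, using private randomness and the states of the items it has already selected. Let $S(\pi)$ be its final set, and let $f_{\rm avg}(\pi)=\mathbb E f(S(\pi),\Phi)$. Selecting $i$ after observing $\psi$ adds $\Delta(i\mid\psi)$ in conditional expectation, so $f_{\rm avg}(\pi)$ is the expected sum of these terms. Algorithms may evaluate $\Delta$ and draw independent samples from the prior.

We are given a budget $1\le b\le n$, possibly overlapping groups $V_1,\dots,V_m$, and rational quotas $0\le\alpha_t\le\beta_t$. The long-term problem is

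> **P.0** $\quad\max_\pi f_{\rm avg}(\pi)$
>
> **subject to:** $|S(\pi)|\le b$ always, and $\alpha_t\le\mathbb E|S(\pi)\cap V_t|\le\beta_t$ for all $t\in[m]$.

The problem with quotas in every run is

> **P.1** $\quad\max_\pi f_{\rm avg}(\pi)$
>
> **subject to:** $|S(\pi)|\le b$ and $\alpha_t\le|S(\pi)\cap V_t|\le\beta_t$ for all $t\in[m]$, always.

For **P.0**, add $2b$ dummy items that have a fixed state, do not affect the utility, and belong to no group. Call the enlarged set $W$ and put $N=|W|$. We may then assume that policies select exactly $b$ items. Let
$$P=\{y\in[0,1]^W: y(W)=b\},\qquad Q=\{y\in P:\alpha_t\le y(V_t)\le\beta_t\ \text{ for all } t\}.$$
A policy is feasible exactly when its vector of selection probabilities lies in $Q$. Every $y\in P$ is the vector of selection probabilities of a random $b$-set, which systematic sampling generates efficiently. We assume $Q\neq\emptyset$ and, to avoid a trivial case, $\sigma>0$.

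Fix an optimal policy $\pi^*$ for **P.0**, with value $OPT\le b\sigma$. Let $O=\{o_1,\dots,o_b\}$ be its random output, and let $\psi_j^*$ be its observation just before it selects $o_j$. The next lemma is a version of the concatenation argument of [10].

**Lemma 1.** *Run any policy on the same realization as $\pi^*$, with independent coins. If it ends with set $S$ and observation $\psi$, then*
$$OPT\le\mathbb E f(S,\Phi)+\mathbb E\sum_{j=1}^b\min\{\Delta(o_j\mid\psi),\ \Delta(o_j\mid\psi_j^*)\}.$$

*Proof:* Running $\pi^*$ first and the other policy second selects $O\cup S$. Adaptive monotonicity therefore gives $\mathbb E f(O\cup S,\Phi)\ge OPT$. The opposite order selects the same set, so this expectation equals $\mathbb E f(S,\Phi)+\mathbb E\sum_j\Delta(o_j\mid\psi\cup\psi_j^*)$. Now apply adaptive submodularity. $\Box$

## 3 A Feasible Randomized Algorithm for Long-term Quotas

Two items of $V$ have the same *type* if they belong to the same groups. Define the *flexibility* of an instance as
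$$D=b-\min_{y\in Q}\ \max_{G\subseteq V,\ |G|\le b}y(G).$$
It can be computed by linear programming. It is small only if every fair policy spends almost its whole budget on one fixed set. For example, $D\ge b/2$ if some fair policy selects each item of $V$ with probability at most $1/2$.

**Theorem 1.** *For every $\delta\in(0,1]$ there is a feasible policy $\pi$ for* **P.0**, *running in time polynomial in the input size and $1/\delta$, such that*
$$f_{\rm avg}(\pi)\ge\rho\cdot OPT-\delta\sigma,$$
*where $\rho$ can be chosen as follows.*

*(a) $\rho=1-1/e$, if every type contained in a group with $\alpha_t>0$ has at least $2b$ items.*

*(b) $\rho=1-1/e-2\varepsilon$, if $\varepsilon\in(0,1/2]$ and $D\ge2K$, where $K=\lceil2\varepsilon^{-2}\ln(8/\varepsilon^3)\rceil$.*

*(c) $\rho=1/2$, on every instance.*

Case (a) includes maximum coverage, so its ratio cannot be improved unless NP = RP [8]. Raising the budget by $2K$ makes $D\ge2K$. Thus every instance admits ratio $1-1/e-2\varepsilon$ with exact quotas if $O(\varepsilon^{-2}\log(1/\varepsilon))$ extra items are allowed.

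### 3.1 From Prices to Exact Fairness

Whenever a price vector $c\in\mathbb R^W$ is given, label the items $1,\dots,N$ so that $c_1\ge\dots\ge c_N$. Thus $[b]$ is a $b$-set of largest price.

**Definition 1.** A *$\rho$-price policy* takes any $c$ and selects a $b$-set $S$ such that:

1. $\mathbb E[f(S,\Phi)+c(S)]\ge\rho\cdot OPT+\min_{y\in Q}c\cdot y$.
2. In every run, $S$ contains each $i$ with $c_i>c_{b+1}+b\sigma$ and no $i$ with $c_i<c_b-b\sigma$.

The following algorithm keeps a vector $z$ of selections still owed to the items, and sets prices proportional to it. Property 2 will ensure that a non-adaptive lottery can always repay what is owed.

> **Algorithm 1: Exactly Fair Selection**
>
> 1. Set $\Lambda=2Nb\sigma$, $M=\lceil4Nb^2/\delta\rceil$ and $R=M^2$. Choose any $z^1\in Q$. Draw $J$ uniformly from $[R+M]$.
> 2. For $r=1,\dots,R$:
>    - Set $c^r=\Lambda z^r$ and compute a vertex $y^r\in\arg\min_{y\in Q}c^r\cdot y$.
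>    - If $r=J$, run the price policy for $c^r$ on the real realization and stop.
>    - Otherwise simulate it on a fresh sample, obtaining $S_r$. Set $z^{r+1}=z^r+(y^r-\mathbf 1_{S_r})/M$.
> 3. Select a random $b$-set with selection probabilities $z^{R+1}$.

**Lemma 2.** *Given a polynomial-time $\rho$-price policy with $\rho\le1$, Algorithm 1 runs in polynomial time, is feasible for* **P.0**, *and has value at least $\rho\cdot OPT-\delta\sigma$.*

*Proof:* The running time is clear. We first show that $z^r\in P$ for every $r$. In any vector of $P$, the $(b+1)$-st largest entry is at most $b/(b+1)\le1-1/N$. The $b$-th largest entry is at least $1/N$, since it and the subsequent entries sum to at least $1$. As $M\ge2N$ and $\Lambda/(2N)=b\sigma$, Property 2 gives
$$z_i^r>1-1/M\ \Rightarrow\ i\in S_r,\qquad z_i^r<1/M\ \Rightarrow\ i\notin S_r.$$
Hence the update keeps every entry in $[0,1]$. It also preserves the sum of the entries.

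The real realization has the same law as a fresh sample. We may therefore imagine that all $R$ rounds are run, and that the output is $S_J$ when $J\le R$. The vector of selection probabilities is then
$$\frac{\mathbb E\big[\sum_{r}\mathbf 1_{S_r}+Mz^{R+1}\big]}{R+M}=\frac{\mathbb E\big[\sum_ry^r+Mz^1\big]}{R+M}.$$
The right side lies in $Q$ by convexity, which proves feasibility.

To bound the value, observe that
$$c^r\cdot(y^r-\mathbf 1_{S_r})=\frac{\Lambda M}2\Big(\|z^{r+1}\|^2-\|z^r\|^2-\|z^{r+1}-z^r\|^2\Big).$$
We have $\|z^1\|^2\le b$ and $\|z^{r+1}-z^r\|^2\le2b/M^2$. The sum over $r$ is thus at least $-\frac32\Lambda Mb$. Property 1 now gives
$$\sum_r\mathbb E[\text{utility in round }r]\ge R\rho\cdot OPT-\tfrac32\Lambda Mb.$$
Divide by $R+M$ and use $OPT\le b\sigma$. The value is at least $\rho\cdot OPT-(b\sigma+3Nb^2\sigma)/M\ge\rho\cdot OPT-\delta\sigma$. $\Box$

**Remark 1:** If the task really is repeated, every round can use a real realization, and no samples are needed. After any number $r$ of rounds, the total count of group $t$ is then within $Mb$ of the interval $[r\alpha_t,r\beta_t]$, with probability one.

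### 3.2 Algorithm Design

It remains to construct price policies. We begin with case (b), in which $b\ge D\ge2K$.

The policy repeatedly draws from the $b$ items with the best combination of price and marginal utility. An item may be drawn twice, but its price is collected only once. An item with a very high price may also never be drawn. We therefore draw slightly less often than the budget allows, and stop if high-priced items are in danger of being crowded out.

Put $p=(1-\varepsilon)/b$ and $\gamma_s=(1-p)^{b-s}$. Iteration $s$ draws from a $b$-set $A_s$. Let $X_\theta(s)$ count the draws before iteration $s$ whose label exceeds $\theta$, including repetitions. For $\theta\le b$, define the allowance
$$a_\theta(s)=\frac1b\sum_{r<s}|A_r\setminus[\theta]|+\Big(1-\frac sb\Big)(b-\theta).$$
Since $|A_r\setminus[\theta]|\ge b-\theta$, the allowance starts at $b-\theta$ and never decreases.

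> **Algorithm 2: Guarded Random Greedy**
>
> 1. Let $g=c_{b-K}-c_{b+1}$. If $g\ge b\sigma$, select $[b]$ and stop. Otherwise, do so with probability $\varepsilon$.
> 2. For $s=0,\dots,b-1$:
>    - If $X_\theta(s)+1>a_\theta(s)$ for some $\theta\in[b-K]$, go to Step 3.
>    - Let $\psi_s$ be the current observation. Give every item $i$, selected or not, the score $(1-\varepsilon)\gamma_{s+1}\Delta(i\mid\psi_s)+c_i$. Let $A_s$ consist of $b$ items of highest score.
>    - With probability $1-\varepsilon$, draw a uniform item of $A_s$, and select it if it is new.
> 3. Add the unselected items of smallest label until $b$ items are selected.

### 3.3 Performance Analysis

Lemmas 3–5 are conditional on reaching Step 2. Let $T$ be the number of completed iterations, and let $S$ be the output. For $T\le s<b$, define $A_s=[b]$. Put
$$X_\theta=X_\theta(T),\qquad\mu_\theta=\frac1b\sum_{s<b}|A_s\setminus[\theta]|,\qquad\bar c=\frac1b\sum_{s<b}c(A_s).$$
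For $\theta\le b$ we have $\mu_\theta=a_\theta(T)\ge b-\theta$. The test in Step 2 guarantees that
$$X_\theta\le\mu_\theta\qquad\text{for all }\theta\le b-K. \tag{1}$$

**Lemma 3.** *Conditional on any realization, $\Pr[T<b]\le\varepsilon$, and $\mathbb E(X_\theta-\mu_\theta)_+\le1/\varepsilon$ for every $\theta$.*

*Proof:* Given the past, a completed iteration increments $X_\theta(s)$ with probability $p|A_s\setminus[\theta]|$. Hence
$$(1+\varepsilon)^{X_\theta(s)}\exp\Big(-\varepsilon p\sum_{r<s}|A_r\setminus[\theta]|\Big),$$
stopped at $T$, is a supermartingale with initial value $1$. It follows that $\mathbb E[(1+\varepsilon)^{X_\theta}e^{-\varepsilon(1-\varepsilon)\mu_\theta}]\le1$. Since $\ln(1+\varepsilon)\ge\varepsilon-\varepsilon^2/2$, we obtain
$$\mathbb E\big[(1+\varepsilon)^{X_\theta-\mu_\theta}\,e^{\varepsilon^2\mu_\theta/2}\big]\le1. \tag{2}$$
If $T<b$, then $X_\theta>\mu_\theta-1$ for some $\theta\le b-K$. Markov's inequality and $\mu_\theta\ge b-\theta$ give
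$$\Pr[T<b]\le(1+\varepsilon)\sum_{j\ge K}e^{-\varepsilon^2j/2}\le\frac6{\varepsilon^2}e^{-\varepsilon^2K/2}\le\varepsilon.$$
The second claim follows from (2) and the inequality $x_+\le(1+\varepsilon)^x/(e\ln(1+\varepsilon))\le(1+\varepsilon)^x/\varepsilon$. $\Box$

**Lemma 4.** $\ \mathbb E[f(S,\Phi)+\bar c\,]\ge(1-\varepsilon)^2(1-1/e)\,OPT+\mathbb E\,c(O)$.

*Proof:* Let $F_s$ be the expected utility after $\min\{s,T\}$ iterations. For $s<b$,
$$F_{s+1}-F_s=p\,\mathbb E[\mathbf 1_{s<T}\,\Delta(A_s\mid\psi_s)]. \tag{3}$$
Lemma 1, applied to the first $\min\{s,T\}$ iterations, gives
$$OPT\le F_s+\mathbb E[\mathbf 1_{s<T}\,\Delta(O\mid\psi_s)]+\mathbb E\Big[\mathbf 1_{T\le s}\sum_j\Delta(o_j\mid\psi_j^*)\Big].$$
The last sum is non-negative and has mean $OPT$. It depends only on the realization and the coins of $\pi^*$. By Lemma 3, the last term is therefore at most $\varepsilon\,OPT$, and so
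$$\mathbb E[\mathbf 1_{s<T}\,\Delta(O\mid\psi_s)]\ge(1-\varepsilon)OPT-F_s. \tag{4}$$
In every run, $A_s$ maximizes $p\gamma_{s+1}\mathbf 1_{s<T}\Delta(A\mid\psi_s)+c(A)/b$ over all $b$-sets $A$. Compare it with $O$, take expectations, and use (3), (4) and $p\gamma_{s+1}=\gamma_{s+1}-\gamma_s$. This gives
$$\gamma_{s+1}F_{s+1}-\gamma_sF_s+\frac{\mathbb E\,c(A_s)}b\ge(\gamma_{s+1}-\gamma_s)(1-\varepsilon)OPT+\frac{\mathbb E\,c(O)}b.$$
Sum over $s$, using $F_0=0$, $\gamma_b=1$ and $1-\gamma_0\ge1-e^{-(1-\varepsilon)}\ge(1-\varepsilon)(1-1/e)$. Finally, Step 3 does not decrease the expected utility. $\Box$

We next compare the collected price $c(S)$ with $\bar c$. Put $u_\theta=c_\theta-c_{\theta+1}\ge0$. Summation by parts gives
$$c\cdot y=bc_1-\sum_{\theta=1}^{N-1}u_\theta\,y(W\setminus[\theta])\qquad\text{for all }y\in P. \tag{5}$$

**Lemma 5.** $\ \mathbb E\,c(S)\ge\mathbb E\,\bar c-g/\varepsilon$.

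*Proof:* Step 3 adds only items of $[b]$. For $\theta\ge b$ we thus have $\mathbb E|S\setminus[\theta]|\le\mathbb E X_\theta\le\mathbb E\mu_\theta$.

Let $\theta<b$. If Step 3 adds an item with label above $\theta$, then $[\theta]\subseteq S$. Consequently,
$$|S\setminus[\theta]|\le\max\{b-\theta,X_\theta\}\le\mu_\theta+(X_\theta-\mu_\theta)_+. \tag{6}$$
By (1), the last term vanishes for $\theta\le b-K$. For $b-K<\theta<b$, its mean is at most $1/\varepsilon$ by Lemma 3, and the corresponding $u_\theta$ sum to at most $g$. Now apply (5) to $\mathbf 1_S$ and to $\frac1b\sum_s\mathbf 1_{A_s}$. $\Box$

Flexibility lets us recover this loss by occasionally selecting $[b]$.

**Lemma 6.** *There is $y^\circ\in Q$ with $c([b])\ge c\cdot y^\circ+Kg$.*

*Proof:* Take a minimizer in the definition of $D$, and move its dummy mass to dummies outside $[b]$, of which there are at least $b$. The resulting $y^\circ\in Q$ satisfies $y^\circ([b])\le b-D$. By (5),
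$$c([b])-c\cdot y^\circ=\sum_\theta u_\theta\big(\min\{\theta,b\}-y^\circ([\theta])\big).$$
Every term is non-negative. For $b-K\le\theta\le b$, the bracket is at least $D-K\ge K$, and these $u_\theta$ sum to $g$. $\Box$

*Proof of Theorem 1(b):* By Lemma 2, it suffices to check Definition 1 for Algorithm 2. The set $[b]$ always has Property 2. If $g\ge b\sigma$, it also has Property 1, by Lemma 6 and $OPT\le b\sigma$.

Suppose that $g<b\sigma$. By Lemmas 4–6, the expected sum of utility and price is at least
$$(1-\varepsilon)\Big[(1-\varepsilon)^2(1-1/e)OPT+\mathbb E\,c(O)-g/\varepsilon\Big]+\varepsilon\big[c\cdot y^\circ+Kg\big].$$
We have $\varepsilon K\ge1/\varepsilon$ and $(1-\varepsilon)\mathbb E\mathbf 1_O+\varepsilon y^\circ\in Q$. Property 1 follows, since $(1-\varepsilon)^3(1-1/e)\ge1-1/e-2\varepsilon$.

For Property 2, first let $c_i>c_{b+1}+b\sigma$. Then $i<b-K$. Every item of $[i]$ outscores every item outside $[b]$, so $[i]\subseteq A_s$ for all $s$, and $\mu_i=b-i$. By (1) and (6), $|S\setminus[i]|\le b-i$, which forces $[i]\subseteq S$.

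Now let $c_i<c_b-b\sigma$. Every item of $[b]$ outscores $i$, so $i$ is never drawn. Step 3 does not add it either. $\Box$

### 3.4 Two Simpler Price Policies

*Proof of Theorem 1(a):* We first transform $O$ into a $b$-set $O'$ disjoint from $[b]$. Consider each item of $O\cap[b]$. If it belongs to a group with a positive lower quota, replace it by an unused item of the same type outside $[b]$. Otherwise replace it by an unused dummy outside $[b]$. This is possible because each relevant type, and the set of dummies, has at least $b$ members outside $[b]$.

No group count increases, and the counts of groups with positive lower quotas are unchanged. Hence $\mathbb E\mathbf 1_{O'}\in Q$. With $\hat c_i=\min\{c_i,c_b\}$, we also have
$$c(O')\le\hat c(O)\qquad\text{and}\qquad c(O')\le bc_{b+1}.$$

If $c_1>c_{b+1}+b\sigma$, the price policy selects $[b]$. This suffices because $c([b])\ge c(O')+OPT$.

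Otherwise, run Steps 2 and 3 of Algorithm 2 with prices $\hat c$, with $\varepsilon=0$, and without the stopping test. The proof of Lemma 4 applies with $T=b$. Step 3 replaces each repeated draw by an item of price at least $c_b=\max_i\hat c_i$. Thus $c(S)$ is at least the total $\hat c$-price of the draws, whose mean is $\frac1b\sum_s\mathbb E\,\hat c(A_s)$. We conclude that
$$\mathbb E[f(S,\Phi)+c(S)]\ge(1-1/e)OPT+\mathbb E\,c(O'),$$
which gives Property 1. Property 2 requires no item to be selected in this case, and excludes only items that every item of $[b]$ outscores. Lemma 2 completes the proof. $\Box$

*Proof of Theorem 1(c):* For $b$ steps, select the unselected item of highest score $\frac12\Delta(i\mid\psi)+c_i$, where $\psi$ is the current observation. Let $\psi_b$ be the final observation.

Match $S$ with $O$ so that common items are matched to themselves. The item matched to $o\in O$ had score at least $\frac12\Delta(o\mid\psi_b)+c_o$ when it was selected. Summing and applying Lemma 1 gives
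$$\tfrac12\mathbb E f(S,\Phi)+\mathbb E\,c(S)\ge\tfrac12\big(OPT-\mathbb E f(S,\Phi)\big)+\mathbb E\,c(O).$$
This implies Property 1 with $\rho=1/2$.

While an item with $c_i>c_{b+1}+b\sigma$ is unselected, only items of $[b]$ are chosen, so it is selected within $b$ steps. An item with $c_i<c_b-b\sigma$ is always beaten by an unselected item of $[b]$. Thus Property 2 holds, and Lemma 2 applies. $\Box$

## 4 Hardness of Quotas That Hold in Every Run

**Theorem 2.** *Unless NP = RP, no randomized polynomial-time policy for* **P.1** *has approximation ratio $97/160+\eta$, for any constant $\eta>0$. This holds even under all of the following restrictions:*

- *The groups are disjoint, with $\alpha_t=0$, $\beta_t=1$ and $b=m$.*
- *In every realization, $f$ is a weighted coverage function.*
- *Given any observation, $\Delta$ can be computed and the conditional prior can be sampled in polynomial time.*

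The proof has two parts. We first construct a random coverage function that is hard for *myopic* algorithms. Such an algorithm selects items irrevocably. When its current set is $S$, it sees only the marginal values of items with respect to subsets of $S$. We then show that any efficient policy is effectively myopic, while the optimal policy can learn the whole function.

### 4.1 A Coverage Instance

The universe consists of cells $(j,s)$, with columns $j\in[4]$ and layers $s\in\{0,1,2,3,4\}$. The weight of a cell depends only on its layer:

| Layer | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Weight | 1 | 12 | 9 | 6 | 12 |

Each column weighs $40$, and the universe weighs $160$.

Fix an integer $L\ge2$. There are four disjoint groups $U_1,\dots,U_4$, with union $U$. In each group, $L^{4-k}$ items have *level* $k$, for $k=1,\dots,4$. The assignment $\tau$ of levels is uniformly random subject to these counts. An item of $U_j$ covers the following cells:

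| Level | Cells covered | Total weight |
|---|---|---|
| 1 | all of layer 0, and layer 1 outside column $j$ | $4+36$ |
| 2 | layers 0–1 of column $j$, and layer 2 outside column $j$ | $13+27$ |
| 3 | layers 0–2 of column $j$, and layer 3 outside column $j$ | $22+18$ |
| 4 | all of column $j$ | $40$ |

Let $h_\tau$ be the resulting coverage function. Every singleton has value $40$, and the four items of level 4 together have value $160$.

**Lemma 7.** *A myopic algorithm that selects at most one item from each $U_j$ has expected value at most $97+640/L$.*

*Proof:* Let $\ell$ be the largest level selected so far, with $\ell=0$ at the start. Call the next selection a *jump* if its level is at least $\ell+2$.

Consider a group $U_j$ that has not yet been used. We claim that its items of level above $\ell$ all have the same marginal value on each subset of the current set. For $\ell=0$, this holds because all singletons have value $40$. For $1\le\ell\le3$, the selected items cover cells only in layers $0,\dots,\ell$. Within those layers, each item in question covers exactly the cells of column $j$. Since these items also have equal total weight, the claim follows.

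Permuting the levels above $\ell$ within $U_j$ therefore changes nothing that the algorithm has seen. Condition on its coins, on the levels outside $U_j$, and on its history, together with the locations of the levels at most $\ell$ in $U_j$. The remaining levels in $U_j$ are still uniformly arranged. Less than a $1/L$ fraction of them exceed $\ell+1$. So each selection is a jump with probability at most $1/L$, and some jump occurs with probability at most $4/L$.

Suppose there is no jump. The first item has level 1 and adds $40$. Consider a later item of level $k$ from $U_j$. Levels $1,\dots,k-1$ have already been selected from other groups, so the cells of column $j$ below layer $k$ are covered. All of layer 0 is covered as well. There are two cases.

- If level $k$ is new, the item adds at most $27$, $18$ or $12$, for $k=2$, $3$ or $4$ respectively.
- If level $k$ is repeated, then $k\le3$, and at most one cell of layer $k$ is uncovered. The item adds at most $12$.

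The total is at most $40+27+18+12=97$. Runs with a jump have value at most $160$, which gives the bound. $\Box$

### 4.2 The Reduction

To *share* a bit string among $q$ holders, give them uniformly random strings conditioned on their XOR being the given string. All $q$ shares determine the string. Any proper subset of the shares is uniform and independent of it.

*Proof of Theorem 2:* Fix $L=\lceil8/\eta\rceil$, so that $|U|$ is a constant. Take a 3-CNF formula. The items are those of $U$, together with one item for each literal. The groups are $U_1,\dots,U_4$ and the pairs $\{x,\neg x\}$. At most one item may be selected from each group.

Generate a realization as follows, using independent randomness for the different sharings.

1. Draw $\tau$.
2. For each non-empty $B\subseteq U$, encode the vector of marginal values
$$\omega_B=\big(h_\tau(B\cup\{i\})-h_\tau(B)\big)_{i\in U}$$
as a string of fixed length, and share it among the items of $B$. The state of an item of $U$ is the list of its shares.
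3. Share a fixed-length encoding of $\tau$ among the clauses. The state of a literal lists the shares of the clauses that contain it.

The realization determines $\tau$, so we can define $f(S,\Phi)=h_\tau(S\cap U)$.

*The instance is valid.* Let $\psi$ be an observation, and let $B=\mathrm{dom}(\psi)\cap U$. If $B\ne\emptyset$, then $\psi$ determines $\omega_B$. If $B=\emptyset$, every item of $U$ has marginal value $40$. Thus, for $i\in U$ and *every* $\tau$ consistent with $\psi$,
$$\Delta(i\mid\psi)=h_\tau(B\cup\{i\})-h_\tau(B). \tag{7}$$
Literals have marginal value zero. If $\psi'$ extends $\psi$, choose $\tau$ consistent with $\psi'$ and apply (7) to both observations. Since $h_\tau$ is monotone and submodular, $f$ is adaptive monotone and adaptive submodular.

Equation (7) is computable by decoding the shares. Given $\psi$, the assignment $\tau$ is uniform among the constantly many assignments consistent with the decoded strings. The unseen shares are uniform subject to their XOR constraints. So the conditional prior can be sampled efficiently.

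*A satisfiable formula gives optimum $160$.* Select the literals of a satisfying assignment. Their states reveal the share of every clause, and hence $\tau$. Then select the four items of level 4.

*A good policy finds a satisfying assignment.* Take any feasible policy. Let $\mathcal E$ be the event that its selected literals meet every clause. These literals are consistent, because of the quotas, so on $\mathcal E$ they yield a satisfying assignment.

Consider a second experiment in which all clause shares are uniform and independent of everything else. In it, stop the policy as soon as $\mathcal E$ occurs. By generating shares only when they are first observed, we can couple the two experiments so that they agree until $\mathcal E$ occurs.

In the second experiment, the states of literals are independent random strings. The states of the selected set $S\cap U$ can be generated from private coins and the vectors $\omega_B$ with $B\subseteq S\cap U$. Indeed, each share of $\omega_B$ is a fresh uniform string, except for the share of the last selected member of $B$. The policy can therefore be simulated by a myopic algorithm. By Lemma 7, its value in the original experiment is at most
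$$97+640/L+160\Pr[\mathcal E].$$

If the formula is satisfiable and the policy has ratio $97/160+\eta$, then $\Pr[\mathcal E]\ge\eta-4/L\ge\eta/2$. Simulating the policy on $O(1/\eta)$ independent realizations then finds a satisfying assignment with probability at least $1/2$. The assignment can be verified, so NP = RP. $\Box$

**Remark 2:** Theorem 1(a) applies to every instance that has only upper quotas. If all these quotas are at least $1$, then $OPT\ge\sigma$, and its guarantee becomes $(1-1/e-\delta)OPT$. On the class of instances in Theorem 2, imposing the same quotas in expectation thus raises the attainable ratio from at most $0.607$ to more than $0.632$, against an optimum that is at least as large.

## 5 Conclusion

For adaptive selection, long-term fairness has a computational advantage over fairness in every run. Quotas in every run make ratio $1-1/e$ unattainable, already for a partition matroid. Long-term quotas can be met exactly under a hard budget, even for overlapping groups, with ratio $1-1/e$ for plentiful types and a ratio approaching $1-1/e$ for flexible instances.

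Two gaps remain. The threshold for a partition matroid lies between $1/2$ and $97/160$. For long-term lower quotas with both scarce types and small flexibility, we prove only ratio $1/2$, and we do not know whether $1-1/e$ is attainable.
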